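# Few keys win: sharp asymptotics for the feature dimension of softmax attention under anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many features linear attention needs to reproduce softmax attention over $n$ tokens, when queries and keys are anisotropic Gaussian vectors and the values are arbitrary and bounded. For feature maps that may depend on the keys, we derive an asymptotic formula for the optimal error as a function of the number of features, valid at every temperature. Once attention is sharp enough to single out tokens, the logarithm of the required feature dimension is the mutual information of an explicit Gaussian channel. The lower bound holds against arbitrary finite memories, and a rule that discards each token on the basis of its own key attains it. For spectra decaying as $j^{-\alpha}$ there is a transition at $\alpha=1/2$. Below it, the feature dimension jumps at a critical temperature from $n^{o(1)}$ to $n^{\kappa+o(1)}$, with $\kappa$ explicit. Above it, $\exp(O((\log n)^{1/(2\alpha)}))$ features suffice at every temperature and in every dimension, even for feature maps fixed in advance, and this order is optimal.

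## 1 Introduction & motivation

A softmax attention layer keeps every key and value of its context, so its memory grows linearly with the number of tokens. Linear attention replaces this cache by $r$ running sums of features (Katharopoulos et al., 2020; Choromanski et al., 2021). Related methods adapt the features to the keys (Xiong et al., 2021) or retain a few important tokens (Zhang et al., 2023). For all of them, the basic question is how large $r$ must be.

The worst-case answer is discouraging. Polynomial approximation gives $r=n^{o(1)}$ in logarithmic dimension when the inputs are small enough to keep the logits $o(\log n)$ (Alman and Song, 2023). Singling out one token among $n$ takes logits of order $\log n$, and for sharp attention linear memory is necessary in general (Haris and Onak, 2025).

These results leave open what happens on typical inputs. Several practical methods exploit the uneven scales of query and key directions (Devoto et al., 2025; Sun et al., 2026). To our knowledge, the required feature dimension was unknown even for Gaussian inputs, as was whether anisotropy makes sharp attention compressible. We answer both questions. Our **main contributions** are:

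- **Sharp characterization.** We obtain a deterministic equivalent for the optimal error with $r$ features, at every temperature, for general covariances satisfying a spread condition (Theorem 1). With no condition on the spectrum, we characterize when $n^{o(1)}$ features suffice at all temperatures (Corollary 1).
- **Weak anisotropy.** For $\alpha<1/2$, the feature dimension is discontinuous in the temperature. Beyond the critical point it is $n^{\kappa+o(1)}$, and $\kappa<1$ when the dimension is of order $\log n$.
- **Strong anisotropy.** For $\alpha>1/2$, the logarithm of the feature dimension is at most of order $(\log n)^{1/(2\alpha)}$, however sharp the attention. We find the exact constant for key-dependent features and attain the same order with fixed features.

### Further related work

**Worst-case bounds.** Chen et al. (2026) bound the space complexity of streaming attention in terms of the accuracy and the norms of the inputs. Kannan et al. (2025) find small query-independent sets of important keys for attention with polynomial scores.

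**Random energy models.** For a fixed query and Gaussian keys, the attention weights form the Gibbs measure of Derrida's (1981) random energy model. Its freezing transition has been used to study associative memories (Lucibello and Mézard, 2024) and the scaling of attention (Giorlandino and Goldt, 2025). It describes one row of the attention matrix, whereas the rank depends on how the rows overlap.

**Random codebooks.** In lossy compression of memoryless sources, the entropy of the index selected from a mismatched random codebook is a mutual information (Zamir, 2002; Kontoyiannis and Zamir, 2006). Our count of winning keys is an analogue of this fact. We prove it with information densities, in the manner of Han and Verdú (1993).

Closest to our work are two papers on the feature dimension itself. Nishikawa et al. (2025) give a sufficient number of features in terms of the degrees of freedom of the exponential kernel under the input distribution. Sui et al. (2026) show that, at a fixed interaction dimension $\ell$, the worst-case rank grows as the power $\ell/2$ of the inverse temperature. We give matching upper and lower bounds for a given distribution in growing dimension. Because they account for the finite context, these bounds stop growing as the temperature falls.

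### Notation

We write $L=\log n$. Limits are taken as $n\to\infty$, and all model parameters may depend on $n$. The Euclidean norm is $|\cdot|$. For $\nu\in\mathbb Z_{\ge0}^d$ we write $x^\nu=\prod_jx_j^{\nu_j}$, and $H_\nu$ is the normalized Hermite polynomial. A quantity is $L^{-\omega(1)}$ if it decays faster than every power of $L$.

## 2 Setting & Background

Consider $n$ i.i.d. Gaussian keys with covariance $\Sigma_k$ and an independent Gaussian query with covariance $\Sigma_q$. Softmax ignores the mean of the keys. After whitening the keys, rotating and rescaling, we may therefore assume

$$k_i\sim\mathcal N(0,\mathrm{Id}_d),\qquad q\sim\mathcal N\big(\mu,\operatorname{diag}(s_1^2,\dots,s_d^2)\big),\qquad \mathbb E|q|^2=2L.$$

The $s_j^2$ are proportional to the eigenvalues of $\Sigma_k^{1/2}\Sigma_q\Sigma_k^{1/2}$. For an inverse temperature $\beta>0$ and values $v\in[-1,1]^n$, the weights and output are

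$$a_i(q)=\frac{e^{\beta\langle q,k_i\rangle}}{\sum_le^{\beta\langle q,k_l\rangle}},\qquad o_v(q)=\sum_ia_i(q)v_i.$$

The normalization of $q$ only fixes the unit of $\beta$. Vector values are treated coordinate by coordinate.

A *linear scheme with $r$ features* outputs

$$\hat o_v(q)=\Big\langle\phi(q),\sum_{i=1}^n\psi_iv_i\Big\rangle,\qquad \phi(q),\psi_i\in\mathbb R^r,$$

where $\phi$ and the $\psi_i$ may depend on the keys but not on the values. Its error is

$$\mathbb E_{k_1,\dots,k_n}\ \sup_{v\in[-1,1]^n}\ \mathbb E_q\big(\hat o_v(q)-o_v(q)\big)^2.$$

Let $\mathcal E_n(r)$ be the infimum of this error over linear schemes. We also consider two variants.

- $\mathcal E_n^{\rm fix}(r)$ is the infimum over ordinary linear attention. Here $\psi_i=\psi(k_i)$, the maps $\phi,\psi$ are chosen before the keys are drawn, and the output may be divided by $\langle\phi(q),\sum_i\psi(k_i)\rangle$, with $0/0=0$. These are linear schemes, so $\mathcal E_n^{\rm fix}\ge\mathcal E_n$.
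- $\mathcal E_n^{\rm bit}(r)$ is the infimum over all methods that compress the context into $r$ bits and answer from those bits, the query and the keys. Since the keys are given for free, a lower bound applies to every recurrent model or cache compression method with $r$ bits of state.

> *How does the spectrum $(s_j)$ determine the size $r$ at which these errors become small?*

The answer involves

$$I(t)=\frac12\sum_j\log(1+t^2s_j^2),\qquad I_\star=I(1),\qquad W=\frac{|q|}{\sqrt{2L}}.$$

Note that $\mathbb EW^2=1$ and $I_\star\le L$. By concavity,

$$\min(1,c^2)\,I(t)\le I(ct)\le\max(1,c^2)\,I(t).\tag{2.1}$$

**Assumptions.** Our sharpest statements need the spectrum to be spread over many directions.

**Assumption 1.** $I_\star/\log L\to\infty$.

**Assumption 2.** $\displaystyle\lim_{K\to\infty}\limsup_{n\to\infty}\frac1{I_\star}\sum_{j:\,s_j>K}\log(1+s_j^2)=0$.

**Remark 1.** Both assumptions hold for the power laws of Section 5. They exclude fixed dimension. Each result states which of them it uses.

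## 3 Long-context limit of the attention weights

Given $q$, the logits are independent centered Gaussians with standard deviation $\beta W\sqrt{2L}$. The first lemma describes such a row. Part (a) is the classical freezing transition.

**Lemma 1 (Freezing).** Let $g_1,\dots,g_n$ be independent standard Gaussians. For $\lambda>0$, let $a_i=e^{\lambda g_i}/\sum_le^{\lambda g_l}$ and $\theta=\min(\lambda,\sqrt{2L})$. Uniformly in $\lambda$:

(a) $\mathbb E\sum_ia_i^2=(1-\sqrt{2L}/\lambda)_++o(1)$.

(b) With probability $1-o(1)$, every $i$ satisfies $g_i\le\sqrt{2L}$ and
$$a_i\le a_i^{\theta/\lambda}\le\frac Ln\,e^{\theta g_i-\theta^2/2}.$$

We call a query *frozen* if $\beta W>1$. Part (b) compares the attended key with a Gaussian vector centered at $tq$, where $t=\min(\beta,1/W)$. Accordingly, let $\mathbb P_t$ be the law under which $q$ is a query and, given $q$, the vectors $k,k'$ are independent $\mathcal N(tq,\mathrm{Id})$. Define

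$$M_t(q,k)=e^{t\langle q,k\rangle-t^2|q|^2/2},\qquad m_t(k)=\mathbb E_qM_t(q,k),\qquad \iota_t=\log\frac{M_t}{m_t},$$

and $\rho_j(t)=ts_j/\sqrt{1+t^2s_j^2}$.

**Lemma 2 (Gaussian channel).**

(a) For $|u|\le1$, $\ \mathbb E_t\,e^{u(\iota_t(q,k)-I(t))}\le e^{u^2I(t)}$.

(b) The integral operator with kernel $A_t=M_t/\sqrt{m_t}$, from $L^2$ of the key distribution to $L^2$ of the query distribution, has singular values $\rho(t)^\nu$. Its left singular vectors are the Hermite polynomials of the standardized query.

Both lemmas are proved in Appendix A.

**Remark 2.** The intuition for what follows is that $I(t)$ is the mutual information between a query and the key it attends to. A winning key serves a fraction $e^{-I(t)}$ of the queries, so about $e^{I(t)}$ keys share all the attention. For a frozen query $t=1/W$, and this count no longer depends on $\beta$.

## 4 Approximation properties

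### 4.1 The optimal error

Define the deterministic equivalent

$$\mathsf E_n(x)=\mathbb E\Big[\Big(1-\frac1{\beta W}\Big)_+\mathbf 1\{I(1/W)>x\}\Big].$$

**Theorem 1 (Optimal error).** Fix $\eta>0$, and let $\beta$ and $r$ be arbitrary sequences.

(a) Under Assumption 1,
$$\min\big(\mathcal E_n(r),\mathcal E_n^{\rm bit}(r)\big)\ge\mathsf E_n(\log r+\eta I_\star)-o(1).$$

(b) Under Assumptions 1 and 2, if $\log r\ge\eta I_\star$, then
$$\mathcal E_n(r)\le\mathsf E_n(\log r-\eta I_\star)+o(1).$$

(c) With no assumption, $\mathcal E_n(r)\to0$ whenever $\log r/(I_\star+\log L)\to\infty$.

In words, a frozen query has a price of $e^{I(1/W)}$ features. If the budget covers this price, the query is answered with vanishing error. Otherwise it contributes the error $1-1/(\beta W)$.

We sketch the proof, which is given in Appendix B. It studies the Gram matrix $\mathbb E_q[a(q)a(q)^\top]$. The diagonal is governed by the count in Remark 2. The difficulty is the off-diagonal part, which carries a constant fraction of the total mass and which adversarial values could exploit. By comparing its closed walks with those of the operators $A_t$, we show that it has only $e^{o(I_\star)}$ significant eigenvalues.

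The scheme in part (b) uses all the keys to form $\phi(q)$, so part (b) is a statement about rank. On frozen queries, the same threshold is attained by an online rule. Let

$$w(k)=\frac{2L}n\sum_{t\in\mathcal T}m_t(k),\qquad\mathcal T=\{\ell/L^2:\ \ell=0,1,\dots,\lfloor L^3\rfloor-1\}.$$

**Proposition 1 (Optimal eviction).** Fix $\eta>0$ and suppose Assumption 1 holds. Keep token $i$ if and only if $w(k_i)\ge L^5/r$, and let $\hat a(q)$ be the softmax weights over the kept tokens. With probability $1-o(1)$ at most $r$ tokens are kept, and

$$\mathbb E\Big[\|\hat a(q)-a(q)\|_1\,\mathbf 1\{\beta W\ge1+\eta,\ I(1/W)\le\log r-\eta I_\star\}\Big]\to0.$$

**Remark 3.** When $\mu=0$, we have $\log m_t(k)=\frac12\sum_j\rho_j(t)^2k_j^2-I(t)$. The weight of a direction in this score saturates at one. By contrast, the expected unnormalized score $\mathbb E_qe^{\beta\langle q,k\rangle}$, which underlies the method of Devoto et al. (2025), weights direction $j$ in proportion to $s_j^2$.

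**Corollary 1 (Compressibility).** Consider any sequence of Gaussian models.

- If $I_\star=o(\log n)$, there is $r=n^{o(1)}$ with $\sup_\beta\mathcal E_n(r)\to0$.
- If $I_\star=\Omega(\log n)$, then for every $r=n^{o(1)}$ both $\mathcal E_n(r)$ and $\mathcal E_n^{\rm bit}(r)$ are at least $\mathbb E(1-1/(\beta W))_+-o(1)$.

The last bound tends to one, the error of the zero output, as $\beta\to\infty$.

### 4.2 Fixed feature maps

We turn to ordinary linear attention. For $\chi\in(0,1]$, let $D_\chi=\sum_j\min(1,s_j)^{2-\chi}$.

**Theorem 2 (Every temperature).** For each $\epsilon>0$ there are constants $C_\epsilon,n_\epsilon$ with the following property. For $n\ge n_\epsilon$, any Gaussian model, any $\beta$ and any $\chi\in(0,1]$, there is a fixed kernel $\langle\phi(q),\psi(k)\rangle\ge0$ with

$$\log r\le\frac{C_\epsilon}\chi\,(I_\star+D_\chi+\log L)$$

whose normalized weights satisfy $\mathbb E\|\hat a(q)-a(q)\|_1\le\epsilon$. In particular, $\mathcal E_n^{\rm fix}(r)\le2\epsilon$.

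The construction rounds the query to a lattice and expands the remainder in Hermite polynomials, as in the fast Gauss transform (Greengard and Strain, 1991). The expansion is centered where the winning keys of a finite context lie. It is then squared to make the kernel nonnegative, a device also used by Kacham et al. (2024).

When almost no query is frozen, far fewer features are needed.

**Theorem 3 (High temperature).** Fix $\eta,\epsilon\in(0,1)$ and suppose $\mathbb P(\beta W\le1-\eta)\to1$. Let $N_\epsilon=\#\{\nu:\rho(\beta)^\nu>\epsilon\}$. Then $\mathcal E_n^{\rm fix}(N_\epsilon)\le\epsilon^2+o(1)$.

Both theorems are proved in Appendix C.

## 5 Case study: power-law spectra

Let $\mu=0$ and $s_j=s_1j^{-\alpha}$ for $j\le d$, with $\alpha\ge0$ fixed. This is the case when $\Sigma_q$ and $\Sigma_k$ share their eigenvectors and both have eigenvalues proportional to $j^{-\alpha}$. The proofs for this section are in Appendix D.

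### 5.1 Weakly anisotropic regime

**Corollary 2.** Let $0\le\alpha<1/2$, $d/\log n\to\varrho\in(0,\infty]$ and $\beta\to\beta_\infty\in(0,\infty]$. Set

$$\kappa=\frac\varrho2\int_0^1\log\Big(1+\frac{2(1-2\alpha)}{\varrho}\,z^{-2\alpha}\Big)dz,$$

with $\kappa=1$ if $\varrho=\infty$. If $r=n^{\gamma+o(1)}$ with $\gamma>0$, then

$$\mathcal E_n(r)\to\begin{cases}(1-1/\beta_\infty)_+&\text{if }\gamma<\kappa,\\0&\text{if }\gamma>\kappa.\end{cases}$$

For $\beta_\infty>1$, Proposition 1 attains vanishing error for every $\gamma>\kappa$, while no memory of $n^\gamma$ bits does so for $\gamma<\kappa$. For finite $\varrho$, the exponent equals $\frac\varrho2\log(1+2/\varrho)$ in the isotropic case and tends to zero as $\alpha\uparrow1/2$.

### 5.2 Strongly anisotropic regime

For $\alpha>1/2$ the norm of the query does not concentrate, and the step in Corollary 2 becomes a continuous curve. Let $\zeta$ be the Riemann zeta function, let $g_j$ be independent standard Gaussians, and set

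$$V=\sum_{j\ge1}j^{-2\alpha}g_j^2,\qquad c_\alpha=\frac{\pi}{2\sin(\pi/(2\alpha))}.$$

**Corollary 3.** Let $\alpha>1/2$.

(a) Suppose $d/L^{1/(2\alpha)}\to\infty$, $\beta\to\beta_\infty\in(0,\infty]$ and $\log r\sim\gamma c_\alpha(2L)^{1/(2\alpha)}$ with $\gamma>0$. Then
$$\mathcal E_n(r)\to\mathbb E\Big[\Big(1-\frac1{\beta_\infty}\sqrt{\frac{\zeta(2\alpha)}V}\Big)_+\mathbf 1\{V<\gamma^{-2\alpha}\}\Big].$$

(b) For each $\epsilon>0$, all large $n$, and every $d$ and $\beta$, there is $r\le\exp(C_{\alpha,\epsilon}L^{1/(2\alpha)})$ with $\mathcal E_n^{\rm fix}(r)\le\epsilon$.

The limit in (a) is positive for small $\gamma$, so the order in (b) is optimal.

### 5.3 The jump at the freezing point

**Proposition 2.** Let $\alpha>0$ and $J=\lfloor(\beta s_1)^{2/(1+2\alpha)}\rfloor$. Suppose that $J\to\infty$, $J\le d$, and $\mathbb P(\beta W\le1-\eta)\to1$ for some fixed $\eta>0$. Then $\log N_\epsilon\le C_{\alpha,\epsilon}J$. Conversely, $\mathcal E_n(r)\ge\frac1{2e}-o(1)$ whenever $\log r\le J/2$.

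The table gives the resulting value of $\log r$ for a sufficiently small constant error.

| | High temperature | Low temperature |
|---|---|---|
| $0<\alpha<\frac12$, $d\sim\varrho L$ | $\Theta(L^{2\alpha/(1+2\alpha)})$ for fixed $\beta<1$ | $(\kappa+o(1))L$ for fixed $\beta>1$ |
| $\alpha>\frac12$, $d\gg L^{1/(2\alpha)}$ | $\Theta((\beta^2L)^{1/(1+2\alpha)})$ for $L^{-1/2}\ll\beta\ll1$ | $\Theta(L^{1/(2\alpha)})$ for $\beta=\Omega(1)$ |

Fixed feature maps attain every entry up to a constant factor.

## 6 Conclusion

On Gaussian inputs, the cost of sharp attention is set by the information that the attended key carries about the query. Under strong anisotropy this information is $o(\log n)$, and attention is compressible to $n^{o(1)}$ features at all temperatures. Under weak anisotropy it is a computable fraction of $\log n$.

Two questions remain. For fixed feature maps we determine the order of $\log r$ in the regimes of the table, but not its constant. Our proofs also use the independence and Gaussian tails of the keys, and normalized or correlated keys may behave differently.

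## A Properties of the attention weights

**Proof of Lemma 1.** We begin with (b). Let $Z_\lambda=\sum_ie^{\lambda g_i}$, and let $\bar\Phi$ be the Gaussian tail function. We have $n\bar\Phi(\sqrt{2L})\to0$, which gives the bound on the $g_i$.

Put $\tau_0=\sqrt{2L}-\log L/\sqrt{2L}$ and $\tau=\min(\lambda,\tau_0)$. The inequality $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ shows that $n\bar\Phi(\tau)\ge n\bar\Phi(\tau_0)\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ at least $n\bar\Phi(\tau)/2$ of the $g_i$ exceed $\tau$. We work on this event.

If $\lambda\le\sqrt{2L}$, then for large $n$,

$$Z_\lambda\ge\frac{n\,e^{\lambda^2/2-(\lambda-\tau)^2/2}}{2\sqrt{2\pi}(1+\tau)}\ge\frac nL\,e^{\lambda^2/2},$$

which is the claim. If $\lambda>\sqrt{2L}$, then $Z_\lambda\ge e^{\lambda\tau_0}$. Hence $a_i^{\theta/\lambda}\le e^{\theta(g_i-\tau_0)}=\frac Lne^{\theta g_i-\theta^2/2}$.

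For (a), let $F_n(R)=L^{-1}\mathbb E\log Z_{R\sqrt{2L}}$. Since $Z_\lambda\le Z_\theta^{\lambda/\theta}$, Jensen's inequality gives $\mathbb E\log Z_\lambda\le\frac\lambda\theta(L+\theta^2/2)$. For a lower bound, use the estimates above on their event and $\log Z_\lambda\ge\lambda g_1$ off it. Together these show that $F_n(R)\to1+R^2$ for $R\le1$ and $F_n(R)\to2R$ for $R\ge1$.

The $F_n$ are convex and their limit is differentiable, so $F_n'(R)\to2\min(R,1)$ for $R>0$. Gaussian integration by parts gives $F_n'(R)=2R(1-\mathbb E\sum_ia_i^2)$, which proves (a) for fixed $R$.

Finally, $\sum_ia_i^2=Z_{2\lambda}/Z_\lambda^2\in[0,1]$ is nondecreasing in $\lambda$, by convexity of $\log Z_\lambda$. The limit $(1-1/R)_+$ increases continuously from $0$ to $1$, so the convergence is uniform. ∎

**Proof of Lemma 2.** Under $\mathbb P_t$ the pairs $(q_j,k_j)$ are independent across $j$, and $e^{\iota_t}$ is the density of $(q,k)$ with respect to the product of its marginals. Coordinates with $s_j=0$ contribute nothing. For the others, the standardized pair $(X_j,Y_j)$ is Gaussian with correlation $\rho_j=\rho_j(t)$.

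The variables $g_j^\pm=(X_j\pm Y_j)/\sqrt{2(1\pm\rho_j)}$ are independent standard Gaussians, and

$$\iota_t=I(t)+\sum_j\frac{\rho_j}2\big((g_j^+)^2-(g_j^-)^2\big).$$

The expectation in (a) therefore equals $\prod_j(1-u^2\rho_j^2)^{-1/2}$. This is at most $\prod_j(1-\rho_j^2)^{-u^2/2}=e^{u^2I(t)}$.

Mehler's formula reads $e^{\iota_t}=\sum_\nu\rho^\nu H_\nu(X)H_\nu(Y)$. The function $m_t$ is the density of $k$ under $\mathbb P_t$ with respect to $\mathcal N(0,\mathrm{Id})$, so the functions $\sqrt{m_t}\,H_\nu(Y)$ are orthonormal under the key distribution. Since $A_t=\sqrt{m_t}\,e^{\iota_t}$, this proves (b). ∎

## B The deterministic equivalent

Fix $\delta\in(0,1/2)$. We let $n\to\infty$ and then $\delta\to0$. Constants may depend on $\delta$, $\eta$ and the convergence in Assumption 2.

### B.1 Reduction to the Gaussian channel

A Gaussian scalar $X$ with mean $m$ and variance $\sigma^2$ satisfies, for $u>0$,

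$$\mathbb Ee^{-uX^2}=(1+2u\sigma^2)^{-1/2}e^{-um^2/(1+2u\sigma^2)}\le(1+2u\,\mathbb EX^2)^{-1/2}.$$

Multiplying over coordinates gives $\mathbb Ee^{-uW^2}\le(1+2u)^{-1/2}$. Taking $u=1/(2\delta^2)$ yields $\mathbb P(W<\delta)\le2\delta$. Also $\mathbb P(W>1/\delta)\le\delta^2$.

Let $t(q)$ be $\min(\beta,1/W)$ rounded down to a multiple of $L^{-2}$. When $W\in[\delta,1/\delta]$, it belongs to $\mathcal T_\delta=\mathcal T\cap[0,1/\delta]$.

Apply Lemma 1(b) conditionally on $q$, with $\lambda=\beta|q|$. Replacing $\theta$ by $t(q)|q|$ lowers the exponent in that lemma by at most $2/(\delta L)$. Hence there is an event $\mathcal G$, depending on the query and the keys, with $\mathbb P(\mathcal G^c)\le3\delta+o(1)$ and the following properties. On $\mathcal G$ we have $W\in[\delta,1/\delta]$ and, for all $i$,

$$\langle q,k_i\rangle\le2LW,\qquad a_i\le a_i^{\min(1,1/(\beta W))}\le\frac{2L}nM_{t(q)}(q,k_i).\tag{B.1}$$

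Set $b_i=a_i\mathbf 1_{\mathcal G}$ and $w_i=w(k_i)$. Then

$$\mathbb E_qb_i\le w_i,\qquad\mathbb E\sum_iw_i\le2L^4.\tag{B.2}$$

Call a family of events $(F_t)_{t\in\mathcal T_\delta}$ *negligible* if $\max_t\mathbb P_t(F_t)=L^{-\omega(1)}$. The function $M_t(q,\cdot)$ is the density of $\mathcal N(tq,\mathrm{Id})$ with respect to the key distribution. So for negligible events involving one key or two keys, (B.1) gives respectively

$$\begin{aligned}\mathbb E\sum_ib_i\,\mathbf 1\{(q,k_i)\in F_{t(q)}\}&\le2L\sum_t\mathbb P_t(F_t)=o(1),\\ \mathbb E\sum_{i\ne l}b_ib_l\,\mathbf 1\{(q,k_i,k_l)\in F_{t(q)}\}&\le4L^2\sum_t\mathbb P_t(F_t)=o(1).\end{aligned}\tag{B.3}$$

Lemma 2(a), (2.1) and Chernoff's bound show that, under Assumption 1 and for each fixed $\epsilon>0$,

$$\sup_{t\le2/\delta}\mathbb P_t\big(|\iota_t-I(t)|>\epsilon I_\star\big)\le2e^{-c_\epsilon I_\star}=L^{-\omega(1)}.\tag{B.4}$$

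### B.2 Proof of Theorem 1(a)

Let $Q=\{\beta W>1,\ I(1/W)>\log r+\eta I_\star\}$, and define

$$f_i(q)=b_i(q)\,\mathbf 1_Q\,\mathbf 1\{\iota_{t(q)}(q,k_i)\ge\log r+\eta I_\star/2\}.$$

On $Q\cap\mathcal G$, (2.1) gives $I(t(q))\ge I(1/W)-o(I_\star)$. By (B.3) and (B.4),

$$\mathbb E|a\mathbf 1_Q-f|^2\le\mathbb E\|a\mathbf 1_Q-f\|_1\le3\delta+o(1).\tag{B.5}$$

For every $k$ we have $\mathbb E_qe^{\iota_t(q,k)}=1$. Markov's inequality and a union bound over $t$ give $\mathbb E_qf_i\le L^3e^{-\eta I_\star/2}/r$. The matrix $\Gamma=\mathbb E_q[ff^\top]$ is symmetric with nonnegative entries, and its $i$-th row sums to at most $\mathbb E_qf_i$. Thus $\|\Gamma\|_{\rm op}=o(1/r)$, uniformly in the keys.

Let the values be independent uniform signs, and condition on the keys. We bound the error of predicting $\langle f(q),v\rangle$.

*Linear schemes.* The output is $\langle\hat a(q),v\rangle$, where $\hat a(q)$ lies in a subspace of dimension at most $r$ that does not depend on $q$. If $\Pi$ is the projector onto this subspace, the error is at least
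$$\mathbb E_q|f|^2-\operatorname{Tr}(\Pi\Gamma)\ge\mathbb E_q|f|^2-r\|\Gamma\|_{\rm op}.$$

*Finite memories.* Let $S$ be the $r$-bit state and $\bar v=\mathbb E[v\mid S]$. The best predictor is $\langle f(q),\bar v\rangle$, with error $\mathbb E_q|f|^2-\mathbb E\,\bar v^\top\Gamma\bar v$. By Pinsker's inequality, $\mathbb E\bar v_i^2$ is at most twice the mutual information between $v_i$ and $S$. Since the $v_i$ are independent, these informations sum to at most $r\log2$. The error is therefore at least $\mathbb E_q|f|^2-2r\|\Gamma\|_{\rm op}$.

In both cases the expected error is at least $\mathbb E|f|^2-o(1)$. Apply this to the predictor $\hat o_v\mathbf 1_Q$. By Lemma 1(a), $\mathbb E|a\mathbf 1_Q|^2=\mathsf E_n(\log r+\eta I_\star)+o(1)$. Using (B.5) and the triangle inequality twice,

$$\big(\mathbb E(\hat o_v-o_v)^2\big)^{1/2}\ge\mathsf E_n(\log r+\eta I_\star)^{1/2}-2\sqrt{3\delta}-o(1).$$

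The supremum over $v$ dominates the average over signs, so letting $\delta\to0$ proves the claim. ∎

### B.3 Light keys and proof of Proposition 1

Call key $i$ *light* if $w_i<L^5/r$ and *heavy* otherwise. By (B.2), there are at most $r/2$ heavy keys with probability at least $1-4/L$.

Let $Q_-=\{I(1/W)\le\log r-\eta I_\star\}$. By (B.3) and (B.4), the keys with $\iota_{t(q)}(q,k_i)>I(t(q))+\eta I_\star/2$ carry expected $b$-mass $o(1)$. On $Q_-\cap\mathcal G$, every other light key satisfies

$$a_i\le w_i\,e^{\iota_{t(q)}(q,k_i)}\le\epsilon_n:=L^5e^{-\eta I_\star/2}=L^{-\omega(1)}.$$

Consequently,

$$\mathbb E\Big[\mathbf 1_{Q_-}\sum_{i\text{ light}}b_i^2\Big]=o(1).\tag{B.6}$$

If in addition $\beta W\ge1+\eta$, these keys satisfy $a_i\le\epsilon_n^{\eta/(1+\eta)}a_i^{1/(\beta W)}$. By (B.1), their expected total weight is at most $2L\epsilon_n^{\eta/(1+\eta)}=o(1)$.

Deleting keys and renormalizing changes the weights in $\ell_1$ by at most twice the deleted mass. The expectation in Proposition 1 is thus at most $6\delta+o(1)$, and $\delta$ is arbitrary. ∎

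### B.4 The off-diagonal part

Let $G=\mathbb E_q[bb^\top]$ and $\Omega=\operatorname{diag}(w_i)$.

**Lemma 3.** Under Assumptions 1 and 2, the off-diagonal part of $G$ is a sum $G'+G''$ of symmetric matrices with nonnegative entries such that:

1. $\mathbb E\sum_{i,l}G''_{il}=o(1)$;
2. with probability $1-o(1)$, the matrix $B=\Omega^{-1/2}G'\Omega^{-1/2}$ has at most $e^{\eta I_\star/2}$ eigenvalues larger than $L^{-5}$.

**Proof.** *Step 1: a second key carries new information.* By Assumption 2, there is $K$ such that $\sum_{s_j\le K}\log(1+s_j^2)\ge I_\star$ for large $n$. Hence $\sum_j\rho_j(1)^2\ge I_\star/(1+K^2)$. For $t\ge\delta/4$ we have $\rho_j(t)\ge\frac\delta4\rho_j(1)$. So there is a constant $c_0\in(0,1/4]$ with

$$I(\sqrt2t)-I(t)=\frac12\sum_j\log\big(1+\rho_j(t)^2\big)\ge2c_0I_\star\qquad(t\ge\delta/4).$$

Put $\varepsilon=e^{-c_0I_\star}$ and

$$h_t(q,k,k')=\iota_{\sqrt2t}\Big(q,\frac{k+k'}{\sqrt2}\Big)-\iota_t(q,k').$$

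For $t\ge\delta/4$, let $F_t$ be the event that $h_t(q,k,k')$ or $h_t(q,k',k)$ is below $c_0I_\star$. For $t<\delta/4$, let $F_t$ be empty. Under $\mathbb P_t$, the vector $(k+k')/\sqrt2$ has conditional law $\mathcal N(\sqrt2tq,\mathrm{Id})$. The family $(F_t)$ is therefore negligible by (B.4).

For $i\ne l$, let $G''_{il}=\mathbb E_q[b_ib_l\mathbf 1\{(q,k_i,k_l)\in F_{t(q)}\}]$ and $G'_{il}=G_{il}-G''_{il}$. Claim 1 follows from (B.3).

*Step 2: return probabilities are small.* We show that $G'_{il}\le\varepsilon w_l$, by splitting the expectation according to the value $t=t(q)$.

If $t\ge\delta/4$, use $b_i\le1$ and apply (B.1) to $b_l$. The identity $\mathbb E_q[M_t(q,k')e^{h_t(q,k,k')}]=m_t(k')$ and Markov's inequality bound the contribution by $\frac{2L}n\varepsilon\,m_t(k_l)$.

If $t<\delta/4$, then (B.1) gives $b_i\le\frac{2L}ne^{2LtW}\le2Ln^{-1/2}\le\varepsilon$, because $I_\star\le L$. The contribution is again at most $\frac{2L}n\varepsilon\,m_t(k_l)$. Summing over $t$ gives $G'_{il}\le\varepsilon w_l$.

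By (B.2), the matrix $\Omega^{-1}G'$ is substochastic. It is similar to $B$, so $\|B\|_{\rm op}\le1$. For every $m\ge2$,

$$(B^m)_{ii}\le(B^2)_{ii}=\sum_l\frac{(G'_{il})^2}{w_iw_l}\le\varepsilon.\tag{B.7}$$

Since $B_{ii}=0$, the bound $(B^m)_{ii}\le\varepsilon$ also holds for $m=1$.

*Step 3: cycles with distinct vertices.* Let $A=\sum_{t\in\mathcal T_\delta}A_t$. By (B.1), $b_i/\sqrt{w_i}\le\sqrt{2L/n}\,A(q,k_i)$. Hence

$$B_{il}\le\frac{2L}n(A^*A)(k_i,k_l).$$

For $m\ge2$, let $C_m$ be the expected sum of $B_{i_1i_2}\cdots B_{i_mi_1}$ over distinct indices. The keys involved are independent, so $C_m\le(2L)^m\operatorname{Tr}(A^*A)^m$. Lemma 2(b) and the triangle inequality for the Schatten $2m$-norm give

$$C_m\le(2L^7)^me^{\Psi_m},\qquad\Psi_m=-\sum_j\log\big(1-\rho_j(1/\delta)^{2m}\big).\tag{B.8}$$

For $y\in[0,1)$ we have $-\log(1-y^m)\le-y^{m-1}\log(1-y)$. This gives $\Psi_2\le2I_\star/\delta^2$ and, for any $K>0$,

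$$\Psi_m\le\delta^{-2}\Big[2I_\star(1+\delta^2/K^2)^{1-m}+\sum_{s_j>K}\log(1+s_j^2)\Big].$$

By Assumption 2, there is a constant $m_0\ge2$ such that $\Psi_m\le\eta I_\star/4$ for all $m\ge m_0$ and all large $n$.

*Step 4: all closed walks.* Let $u=\lceil2/(c_0\delta^2)\rceil$ and $p=2^um_0$, an even constant. Consider closed walks of length $m$ that visit the same vertex at two given positions, $\ell$ steps apart. By (B.7), their total weight is

$$\sum_i(B^\ell)_{ii}(B^{m-\ell})_{ii}\le\varepsilon\operatorname{Tr}B^{\max(\ell,m-\ell)}.$$

Define $T(\ell)=\max_{\ell\le m\le p}\mathbb E\operatorname{Tr}B^m$ and $C^*=\max_{m_0\le m\le p}C_m$. Summing over pairs of positions gives

$$T(2\ell)\le C^*+p^2\varepsilon\,T(\ell)\qquad(m_0\le\ell\le p/2).$$

Moreover, $T(m_0)\le\mathbb E\operatorname{Tr}B^2=C_2$. Iterating $u$ times and using (B.8),

$$\mathbb E\operatorname{Tr}B^p\le2C^*+(p^2\varepsilon)^uC_2\le L^{O(1)}e^{\eta I_\star/4}.$$

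At most $L^{5p}\operatorname{Tr}B^p$ eigenvalues exceed $L^{-5}$. Claim 2 follows from Markov's inequality and Assumption 1. ∎

### B.5 Proof of Theorem 1(b), (c) and Corollary 1

Let $D$ be the positive diagonal matrix with entries

$$D_{ii}=G_{ii}\mathbf 1\{i\text{ light}\}+\sum_lG''_{il}+L^{-5}w_i.$$

A symmetric matrix with nonnegative entries is dominated, in the semidefinite order, by the diagonal matrix of its row sums. Apply this to $G''$, and use Lemma 3 together with the count of heavy keys. With probability $1-o(1)$, we get $G\preceq D+R$ for a positive semidefinite $R$ of rank at most $r/2+e^{\eta I_\star/2}\le r$. If this event fails, the scheme outputs zero.

Otherwise, $D^{-1/2}GD^{-1/2}$ has at most $r$ eigenvalues above one. Let $\Pi$ project onto their eigenvectors, and set

$$\hat o_v(q)=b(q)^\top D^{-1/2}\,\Pi\,D^{1/2}v.$$

This is a linear scheme with $r$ features. For every $v\in[-1,1]^n$,

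$$\mathbb E_q\big(\hat o_v-\langle b,v\rangle\big)^2\le v^\top Dv\le\operatorname{Tr}D.$$

On $\mathcal G$ we have $\langle b,v\rangle=o_v$. Off $\mathcal G$ the scheme outputs zero and its squared error is at most one. Hence $\mathcal E_n(r)\le\mathbb E\operatorname{Tr}D+3\delta+o(1)$. By (B.2), (B.6), Lemma 3 and Lemma 1(a),

$$\mathbb E\operatorname{Tr}D\le\mathbb E\big[\mathbf 1_{Q_-^c}|a|^2\big]+o(1)=\mathsf E_n(\log r-\eta I_\star)+o(1).$$

This proves (b).

For (c), use the same construction with $G''=0$ and $G'$ the whole off-diagonal part. The bound (B.8) used neither assumption. The expected number of eigenvalues of $B$ above $L^{-5}$ is therefore at most $L^{10}C_2\le L^{O(1)}e^{2I_\star/\delta^2}=o(r)$.

Lemma 2(a) gives $\mathbb P_t(\iota_t>\frac12\log r)\le e^{2I(t)}r^{-1/2}$, so these events are negligible. Outside them, light keys satisfy $b_i\le L^5r^{-1/2}=o(1)$. Thus $\mathbb E\operatorname{Tr}D=o(1)$, which proves (c).

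The first part of Corollary 1 follows from (c) with $\log r\sim\sqrt{L(I_\star+\log L)}$. For the second part, fix $\eta<1/2$ and note that $\log r\le\eta I_\star$ eventually. By (2.1),
$$\mathbb P\big(I(1/W)\le2\eta I_\star\big)\le\mathbb P\big(W^2\ge1/(2\eta)\big)\le2\eta.$$
Apply (a) and let $\eta\to0$. ∎

## C Fixed feature maps

### C.1 Proof of Theorem 2

Let $\delta$ be small in terms of $\epsilon$, and put $\beta_0=\delta^{-2}$. All $o(1)$ terms below are uniform in the model.

*Capping the temperature.* The $\ell_1$ distance between $a$ and the indicator of the largest logit is $2(1-\max_ia_i)\le2(1-|a|^2)$. If $W\ge\delta$ and $\beta\ge\beta_0$, its conditional expectation is at most $2\delta+o(1)$ by Lemma 1(a). Replacing $\beta$ by $\min(\beta,\beta_0)$ thus costs $O(\delta)+o(1)$. We assume $\beta\le\beta_0$ from now on.

*Rounding the query.* Let $z\in\mathbb Z^d$ be the coordinatewise rounding of $\beta(q-\mu)$. Put $c=\beta\mu+z$ and $y=\beta q-c$. Then

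$$\mathbb E|z_j|\le4\beta_0^2s_j^2,\qquad\mathbb Ey_j^2\le\beta_0^2\min(1,s_j)^2.$$

A nonnegative integer variable with mean at most $x$ has entropy at most $g(x)=\log(1+x)+x\log(1+1/x)$. The function $g$ is concave and $g(0)=0$. Since $\log(1+x)\le\frac2\chi x^{\chi/2}$, it satisfies

$$g(s^2)\le\log(1+s^2)+\tfrac2\chi\min(1,s)^{2-\chi}.$$

Encode $z_j$ injectively by a nonnegative integer no larger than $2|z_j|$. The entropy of $c$ is then at most $\bar H=16\beta_0^2(I_\star+D_\chi/\chi)$. Let $\mathcal C$ be the set of values of $c$ with probability at least $e^{-\bar H/\delta}$. Then $|\mathcal C|\le e^{\bar H/\delta}$, and $\mathbb P(c\in\mathcal C)\ge1-\delta$ by Markov's inequality.

*Expanding the remainder.* Coordinates with $s_j=0$ have $y_j=0$ and are omitted here. Let

$$\omega_j=2\min(1,s_j)^{-\chi},\qquad Y=2\beta_0^2D_\chi/\delta,\qquad T=Y+5\log L,\qquad\Lambda=\{\nu:\omega^\nu\le e^T\}.$$

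Since $\omega_j^{-2/\chi}\le\frac14\min(1,s_j)^2$,

$$|\Lambda|\le e^{2T/\chi}\prod_j\big(1-\omega_j^{-2/\chi}\big)^{-1}\le e^{2T/\chi+D_\chi}.$$

With probability at least $1-\delta$ we have $|y|^2\le\sum_j\omega_jy_j^2\le Y$. Truncate the Hermite expansion of $e^{\langle y,x\rangle/2}$ to

$$P_y(x)=e^{|y|^2/8}\sum_{\nu\in\Lambda}\frac{(y/2)^\nu}{\sqrt{\nu!}}H_\nu(x).$$

For such $y$ and a standard Gaussian $X$,

$$\mathbb E\big(e^{\langle y,X\rangle/2}-P_y(X)\big)^2\le e^{|y|^2/4-T}\sum_\nu\frac{\omega^\nu(y/2)^{2\nu}}{\nu!}\le e^{Y/2-T}.$$

*The kernel.* Let $\bar c$ be the projection of $c$ onto the ball of radius $\sqrt{2L}$, and define

$$\mathsf K(q,k)=\mathbf 1\{c\in\mathcal C\}\,e^{\langle c,k\rangle}P_y(k-\bar c)^2.$$

This kernel is nonnegative. It is a sum of at most $|\mathcal C||\Lambda|^2$ products of a function of $q$ and a function of $k$, which gives the stated bound on $r$.

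Fix a query with $c\in\mathcal C$ and $\sum_j\omega_jy_j^2\le Y$. Let $\pi_i$ be the softmax weights of the logits $\langle c,k_i\rangle$, and let $x_i=k_i-\bar c$. By Lemma 1(b), with probability $1-o(1)$ we have $\pi_i\le\frac Lne^{\langle\bar c,k_i\rangle-|\bar c|^2/2}$ for all $i$. (This is trivial if $c=0$.)

For any $F\ge0$, the expectation of $\sum_i\pi_iF(x_i)$ restricted to this event is at most $L\,\mathbb EF(X)$. By Markov's inequality, with probability $1-o(1)$,

$$\sum_i\pi_i\big(e^{\langle y,x_i\rangle/2}-P_y(x_i)\big)^2\le L^2e^{Y/2-T},\qquad\sum_i\pi_ie^{-\langle y,x_i\rangle}\le L^2e^{Y/2}.$$

Put $f_i=\sqrt{\pi_i}\,e^{\langle y,x_i\rangle/2}$ and $\hat f_i=\sqrt{\pi_i}\,P_y(x_i)$. The second bound and Jensen's inequality give $|f|^2\ge L^{-2}e^{-Y/2}$. The first then gives $|f-\hat f|^2\le|f|^2/L$.

Since $a_i=f_i^2/|f|^2$ and $\hat a_i=\hat f_i^2/|\hat f|^2$, Cauchy–Schwarz yields

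$$\|a-\hat a\|_1\le2\,\Big|\frac f{|f|}-\frac{\hat f}{|\hat f|}\Big|\le\frac4{\sqrt L}.$$

On the remaining event the $\ell_1$ error is at most two. The total expected error is $O(\delta)+o(1)$. ∎

### C.2 Proof of Theorem 3

Write $M=M_\beta$, $\tilde M=M\mathbf 1\{M\le n^{1-\eta}\}$ and $\Delta(q)=\mathbb E_k(M-\tilde M)\in[0,1]$. Norms and inner products of functions of $q$ are taken in $L^2$ of the query distribution.

Under $\mathbb P_\beta$ and given $q$, the variable $\log M$ is Gaussian with mean $\beta^2W^2L$ and variance $2\beta^2W^2L$. The hypothesis therefore gives $\|\Delta\|\to0$. Also $\mathbb E\tilde M^2\le n^{1-\eta}$.

Let $Z=\frac1n\sum_iM(q,k_i)$ and $\tilde Z=\frac1n\sum_i\tilde M(q,k_i)$. Then $\tilde Z\to1$ in mean square and $Z-\tilde Z\to0$ in mean. Set $F_v=\frac1n\sum_i\tilde M(\cdot,k_i)v_i$. Since $a_i=M(q,k_i)/(nZ)$,

$$\sup_v|o_v-F_v|\le\min\big(|Z-1|+Z-\tilde Z,\ 1+\tilde Z\big)\to0\quad\text{in mean square.}\tag{C.1}$$

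Let $P$ project onto the $N_\epsilon$ Hermite polynomials of the standardized query with $\rho(\beta)^\nu>\epsilon$. We output $PF_v$. Its query features are these polynomials, and its key features are their inner products with $\tilde M(\cdot,k)/n$. Both are fixed in advance.

It remains to bound

$$X=\sup_v\|F_v-PF_v\|=\sup_{\|h\|\le1,\ Ph=0}\ \frac1n\sum_i\big|\langle h,\tilde M(\cdot,k_i)\rangle\big|.$$

For each such $h$, Cauchy–Schwarz and Lemma 2(b) give

$$\mathbb E_k\big|\langle h,\tilde M(\cdot,k)\rangle\big|\le\mathbb E_k\big[\sqrt{m_\beta}\,|A_\beta^*h|\big]+\|\Delta\|\le\epsilon+\|\Delta\|.$$

Let $\sigma_i$ be independent signs. Symmetrization and the contraction principle give

$$\mathbb EX\le\epsilon+\|\Delta\|+\frac2n\,\mathbb E\Big\|\sum_i\sigma_i\tilde M(\cdot,k_i)\Big\|\le\epsilon+\|\Delta\|+2n^{-\eta/2}.$$

The Efron–Stein inequality gives $\operatorname{Var}X\le\frac2n\mathbb E\tilde M^2\le2n^{-\eta}$. Thus $\mathbb EX^2\le\epsilon^2+o(1)$, and (C.1) completes the proof. ∎

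## D Power-law spectra

Write $S_d=\sum_{j\le d}j^{-2\alpha}$. Then $s_j^2=2Lj^{-2\alpha}/S_d$, and we may realize $S_dW^2$ as $\sum_{j\le d}j^{-2\alpha}g_j^2$.

**Proof of Corollary 2.** We have $S_d\sim d^{1-2\alpha}/(1-2\alpha)$ and $\operatorname{Var}(W^2)\le2/S_d\to0$. Uniformly in $j$,

$$s_j^2=(1+o(1))\,2(1-2\alpha)\,\frac Ld\,(j/d)^{-2\alpha}.$$

Thus $I_\star/L$ is the integral over $(0,1]$ of a step function dominated by $Cz^{-2\alpha}$. It converges to $\kappa>0$ by dominated convergence, which gives Assumption 1.

The terms with $s_j>K$ contribute at most $C\int_0^1z^{-2\alpha}\mathbf 1\{Cz^{-2\alpha}>K^2\}\,dz$ to $I_\star/L$. This gives Assumption 2. By (2.1), $I(1/W)/L\to\kappa$ in probability. Now apply Theorem 1(a) and (b) with $\eta$ small. ∎

**Proof of Corollary 3.** For $x>0$, comparison of the sum with an integral gives

$$\frac12\sum_{j\le d}\log\big(1+(x/j)^{2\alpha}\big)\le\frac x2\int_0^\infty\log(1+z^{-2\alpha})\,dz=c_\alpha x.$$

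The two sides are asymptotically equal when $x\to\infty$ and $d/x\to\infty$.

Taking $x=s_1^{1/\alpha}\asymp L^{1/(2\alpha)}$ verifies Assumption 1. The terms with $s_j>K$ correspond to $z<K^{-1/\alpha}$, which verifies Assumption 2. Next, $S_d\to\zeta(2\alpha)$ and $S_dW^2\to V$ almost surely. Taking $x=(s_1/W)^{1/\alpha}$ gives

$$I(1/W)\sim c_\alpha(2L/V)^{1/(2\alpha)}.$$

Since $V$ has no atoms, (a) follows from Theorem 1 by bounded convergence, letting $\eta\to0$.

For (b), choose $\chi$ with $(2-\chi)\alpha>1$. For every $d$, both $I_\star$ and $D_\chi$ are $O(s_1^{1/\alpha})=O(L^{1/(2\alpha)})$. Apply Theorem 2. ∎

**Proof of Proposition 2.** For the upper bound, fix an integer $\ell$ with $2\alpha\ell>1$, and let $z_j=(\beta s_j)^{-2}$. For $J\ge\ell$ we have $(1+z)^J-1\ge(Jz/\ell)^\ell$. Hence

$$N_\epsilon\le\epsilon^{-2J}\sum_\nu\rho(\beta)^{2J\nu}=\epsilon^{-2J}\prod_j\Big(1+\frac1{(1+z_j)^J-1}\Big)\le\epsilon^{-2J}\prod_j\big(1+(x/j)^{2\alpha\ell}\big),$$

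where $x=(\ell\beta^2s_1^2/J)^{1/(2\alpha)}=O(J)$. By the integral comparison above, the logarithm of the last product is $O(x)$.

For the lower bound, draw $\sigma\in\{\pm1\}^J$ uniformly. Set $\xi_j=\sigma_j/(\beta s_j)$ for $j\le J$ and $\xi_j=0$ otherwise. Then $|\xi|^2\le J^{1+2\alpha}/(\beta s_1)^2\le1$.

Consider the complex values $v_l=e^{\mathrm i\langle\xi,k_l\rangle}$, whose real and imaginary parts are admissible. By (C.1), $\|\Delta\|\to0$ and $\mathbb E\tilde M^2\le n^{1-\eta}$, the output is within $o(1)$ in mean square, uniformly in $\sigma$, of

$$\mathbb E_k\big[M_\beta(q,k)e^{\mathrm i\langle\xi,k\rangle}\big]=e^{-|\xi|^2/2}\,u_\sigma(q),\qquad u_\sigma(q)=\prod_{j\le J}e^{\mathrm i\sigma_jq_j/s_j}.$$

Each $u_\sigma$ has norm one. The operator $\mathbb E_\sigma[u_\sigma u_\sigma^*]$ is a tensor product of $J$ factors with nonzero eigenvalues $(1\pm e^{-2})/2$. Its norm is therefore at most $0.57^J$.

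For fixed keys, the outputs of a linear scheme lie in a space of functions of dimension at most $r$. The mean squared distance from $u_\sigma$ to that space is at least $1-r\cdot0.57^J$, which tends to one when $r\le e^{J/2}$. The errors for the real and imaginary parts thus sum to at least $e^{-1}-o(1)$ on average. Hence $\mathcal E_n(r)\ge\frac1{2e}-o(1)$. ∎
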